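# The Minimum Cost to Erase Information with Limited Randomness under Weak and Strong Independence

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Stored data are erased by overwriting them with a sequence that is nearly independent of the confidential information. Matsuta and Uyematsu characterized the minimum cost of doing so with a uniform random number of rate $R$ under the weak independence criterion, in which the leakage is divided by the blocklength. We consider general sources with finite alphabets and bounded costs. We show that the rate constraint can be deleted from their formulas, because deterministic encoders attain the same costs. We then characterize the minimum average and worst-case costs for every $R$ under the strong criterion, in which the leakage is not normalized. Here the rate matters. For $R>0$, matching the cost of a stochastic encoder asymptotically requires at most $\log\lceil L/R\rceil$ nats of additional leakage, where $L$ is the logarithm of the smaller of the input and output alphabet sizes. No smaller constant works for all sources and costs. For finite mixtures of stationary memoryless sources with additive costs, we obtain single-letter formulas for every rate and leakage level.

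**Key words:** information erasure, information spectrum, limited randomness, mixed source, strong secrecy

## 1 Introduction

Overwriting a storage device takes time and wears the device out. It is therefore desirable to change only as much of the data as is needed to hide the confidential information. Such an erasure is usually randomized, and the random numbers are a further resource. We ask how the cost depends on their amount.

We use the model of Matsuta and Uyematsu [1]. An encoder observes stored data $X^n$, correlated with a secret $Y^n$, and a uniform random number of rate $R$. It writes $\hat X^n$ at the cost $c_n(X^n,\hat X^n)$. The *weak* criterion bounds $\frac1nI(Y^n;\hat X^n)$, and the *strong* criterion bounds the leakage $I(Y^n;\hat X^n)$ itself. The main theorems of [1] give the minimum average and worst-case costs of general sources under the weak criterion. Under the strong criterion, the characterizations in [1] assume unlimited randomness, and the authors point out that their proof for limited randomness may fail.

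For finite alphabets and bounded costs, we prove the following.

- A random number with $M$ values can replace any stochastic encoder with no increase in the average cost and with additional leakage at most $\log(1+nL/\log(M+1))+6$. For large $n$, this is optimal in the worst case up to an additive constant (Theorem 1). Consequently, the minimum costs under the weak criterion do not depend on $R$ (Theorem 2).
- Under the strong criterion, the minimum costs of general sources are given by information-spectrum formulas for every $R$ (Theorem 3). The formulas of [1] carry over, and they remain valid with a weaker rate constraint.
- The worst-case additional leakage caused by limiting the rate to $R>0$ is exactly $\log\lceil L/R\rceil$. There is no loss once $R$ reaches a suitably defined width of the conditional entropy spectrum of the source (Theorem 4).
- For finite mixtures of stationary memoryless sources with additive costs, the minimum costs under the strong criterion have single-letter expressions (Theorem 5).

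Several earlier studies are related. Yamamoto [4] treated normalized leakage and distortion for memoryless sources without an auxiliary random number. Amada and Yagi [3] gave single-letter formulas for the erasure of stationary memoryless sources when the output distribution must be i.i.d. or memoryless. We do not restrict the output distribution.

Braverman and Garg [5] and Li and El Gamal [6] showed that making all the randomness of a channel public reveals only logarithmically more information. Li [7] recently found the optimal constant in the bound of [6]. For $M=1$, these results give a bound of the form of Theorem 1(a) on average over a random map, so Theorem 2 is only a short step from them. A logarithmic loss is too large for the strong criterion, however. Our main contributions are the dependence on $M$ and the exact results in Theorems 3–5.

Rate-limited randomization has also been studied for wiretap channels [8], where a source can replace the random number [9]. The width of an entropy spectrum appears in the work of Koga (see [10]). Our construction borrows rejection sampling and quantized information densities from channel simulation [11], [12]. Its analysis uses Jensen's inequality in the manner of Hou and Kramer [13].

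Sections 2 and 3 state the results for the weak and the strong criterion, respectively. Section 4 contains the proofs, and Section 5 concludes.

## 2 Minimum Costs under the Weak Independence Criterion

### 2.1 Problem Formulation

Logarithms are natural, $|a|^+=\max\{a,0\}$, and $h$ is the binary entropy function. We omit the subscript of a distribution $P$ when its arguments identify it. Symbols of probability zero are ignored. The alphabets $\mathcal X,\mathcal Y,\hat{\mathcal X}$ are finite with at least two elements each, and
$$L\triangleq\log\min\{|\mathcal X|,|\hat{\mathcal X}|\}.$$

A pair of general sources [2] is any sequence $(\mathbf X,\mathbf Y)=\{(X^n,Y^n)\}_{n\ge1}$ of random variables (RVs) on $\mathcal X^n\times\mathcal Y^n$. The cost functions are $c_n:\mathcal X^n\times\hat{\mathcal X}^n\to[0,c_{\max}]$, where $c_{\max}<\infty$.

Let $U_M$ be uniform on $\mathcal U_M=\{1,\dots,M\}$ and independent of the sources. An *encoder* is a map $f_n:\mathcal X^n\times\mathcal U_{M_n}\to\hat{\mathcal X}^n$. A *test sequence* is a sequence $\hat{\mathbf X}=\{\hat X^n\}$ of RVs on $\hat{\mathcal X}^n$ satisfying the Markov chain $Y^n-X^n-\hat X^n$ for every $n$. Thus test sequences are the outputs of stochastic encoders.

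With $\operatorname{p-limsup}Z_n=\inf\{a:\Pr\{Z_n>a\}\to0\}$, put
$$c_{\rm a}(\hat{\mathbf X})=\limsup_{n\to\infty}\mathrm E[c_n(X^n,\hat X^n)],\qquad c_{\rm w}(\hat{\mathbf X})=\operatorname{p-limsup}\,c_n(X^n,\hat X^n),$$
$$\overline H(\hat{\mathbf X}|\mathbf X)=\operatorname{p-limsup}\frac1n\log\frac1{P(\hat X^n|X^n)}.$$
The subscript $\bullet$ stands for either a (average) or w (worst-case).

**Definition 1.** For $\epsilon,R\ge0$, the minimum cost $C_\bullet(\epsilon,R)$ is the infimum of $c_\bullet(\hat{\mathbf X})$ over encoder outputs $\hat X^n=f_n(X^n,U_{M_n})$ such that
$$\limsup_{n\to\infty}\tfrac1n\log M_n\le R, \tag{1}$$
$$\limsup_{n\to\infty}\tfrac1nI(Y^n;\hat X^n)\le\epsilon. \tag{2}$$

Theorems 1 and 2 of [1] state that $C_\bullet(\epsilon,R)$ is the infimum of $c_\bullet(\hat{\mathbf X})$ over test sequences satisfying (2) and $\overline H(\hat{\mathbf X}|\mathbf X)\le R$.

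### 2.2 Minimum Average and Worst-Case Costs

We begin with a non-asymptotic result.

**Theorem 1.** Let $n,M\ge1$.

(a) For any $Y^n-X^n-\hat X^n$ and any cost function, there is an encoder whose output $\tilde X^n=f_n(X^n,U_M)$ satisfies $\mathrm E[c_n(X^n,\tilde X^n)]\le\mathrm E[c_n(X^n,\hat X^n)]$ and
$$I(Y^n;\tilde X^n)\le I(Y^n;\hat X^n)+\log\left(1+\frac{I(X^n;\hat X^n)}{\log(M+1)}\right)+6.$$

(b) Suppose that $|\mathcal Y|^n\ge1+nL$. There are a pair $(X^n,Y^n)$ and a $\{0,1\}$-valued cost for which a stochastic encoder has zero cost and zero leakage, while every zero-cost encoder using $U_M$ has leakage at least
$$\log\left(1+\frac{nL}{\log(M+1)}\right)-3.$$

Since $I(X^n;\hat X^n)\le nL$, the two parts determine the worst-case loss up to an additive constant.

**Theorem 2.** For any pair of general sources and any $\epsilon,R\ge0$,
$$C_\bullet(\epsilon,R)=\inf\{c_\bullet(\hat{\mathbf X}):\hat{\mathbf X}\text{ is a test sequence satisfying (2)}\}.$$
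The value is unchanged if $M_n=1$ is required for all $n$.

**Remark 1.** Suppose that the leakage in (2) is divided by an arbitrary $a_n\to\infty$ instead of $n$. With $M_n=\lfloor e^{n/a_n}\rfloor$, the loss in Theorem 1(a) is at most $\log(1+La_n)+6=o(a_n)$. The proof of Theorem 2 then shows that rate zero still suffices.

## 3 Minimum Costs under the Strong Independence Criterion

### 3.1 Problem Formulation

**Definition 2.** The minimum cost $C^*_\bullet(\epsilon,R)$ is defined as in Definition 1, with (2) replaced by
$$\limsup_{n\to\infty}I(Y^n;\hat X^n)\le\epsilon. \tag{3}$$
Let $\mathcal S(\epsilon)$ be the set of test sequences satisfying (3). The minimum cost of stochastic encoders is $C^*_\bullet(\epsilon,\infty)\triangleq\inf_{\hat{\mathbf X}\in\mathcal S(\epsilon)}c_\bullet(\hat{\mathbf X})$.

The quantity $\overline H(\hat{\mathbf X}|\mathbf X)$ measures the randomness needed to simulate a channel. Erasure does not require simulation, and we use a smaller quantity.

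**Definition 3.** Let $Y_n-X_n-V_n$, $n\ge1$, be Markov chains on arbitrary finite sets. Let $(X_n',Y_n')$ be a conditionally independent copy of $(X_n,Y_n)$ given $V_n$. Put
$$\delta_n=\log\frac{P_{V_n|X_n}(V_n|X_n)\,P_{X_n|Y_n}(X_n'|Y_n')}{P_{V_n|Y_n}(V_n|Y_n')},$$
$$\overline\Delta(\mathbf V)=\inf\Big\{r\in\mathbb R:\ \mathrm E\big[\,|\delta_n-nr|^+\,\big|\,X_n,X_n',V_n\big]\to0\text{ in probability}\Big\}.$$
For a test sequence, $\overline\Delta(\hat{\mathbf X})$ refers to the chains $Y^n-X^n-\hat X^n$.

We average over $Y_n'$ because the encoder can discard only those rare events that it observes.

Every chain $Y-X-V$ satisfies
$$P(x|y)P(v|x)\le P(v|y). \tag{4}$$
Hence
$$\delta_n\le\log\frac{P(V_n|X_n)}{P(V_n|X_n')}\le\log\frac1{P(V_n|X_n')}. \tag{5}$$
The last expression is a function of $(X_n',V_n)$, so
$$\overline\Delta(\hat{\mathbf X})\le\overline H(\hat{\mathbf X}|\mathbf X). \tag{6}$$
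The gap can be large. For i.i.d. triples $(Y_i,X_i,\hat X_i)$, the right-hand side of (6) is $H(\hat X|X)$, whereas (5) gives $\overline\Delta(\hat{\mathbf X})\le0$.

### 3.2 Minimum Costs for General Sources

**Theorem 3.** For any pair of general sources and any $\epsilon,R\ge0$,
$$C^*_\bullet(\epsilon,R)=\inf_{\substack{\hat{\mathbf X}\in\mathcal S(\epsilon):\\ \overline H(\hat{\mathbf X}|\mathbf X)\le R}}c_\bullet(\hat{\mathbf X})=\inf_{\substack{\hat{\mathbf X}\in\mathcal S(\epsilon):\\ \overline\Delta(\hat{\mathbf X})\le R}}c_\bullet(\hat{\mathbf X}).$$

To compare limited with unlimited randomness, let $\lambda_n=-\log P(X^n|Y^n)$ and define
$$\underline H^*=\sup\{r:\mathrm E|nr-\lambda_n|^+\to0\},\qquad \Lambda=\min\{\overline H(\mathbf X|\mathbf Y),\log|\hat{\mathcal X}|\}-\underline H^*.$$
Here $\overline H(\mathbf X|\mathbf Y)=\operatorname{p-limsup}\lambda_n/n$ is the upper end of the conditional entropy spectrum, and $\underline H^*$ is its lower end in the sense of expectation. Since $\underline H^*\ge0$ and $\overline H(\mathbf X|\mathbf Y)\le\log|\mathcal X|$, we have $\Lambda\le L$.

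**Theorem 4.** (a) For any pair of general sources, any $\epsilon,R\ge0$, and any integer $k\ge1$ with $kR\ge\Lambda$,
$$C^*_\bullet(\epsilon+\log k,R)\le C^*_\bullet(\epsilon,\infty).$$
In particular, $k=\lceil L/R\rceil$ is allowed whenever $R>0$.

(b) For every $0<R<L$, there are a pair of general sources and $\{0,1\}$-valued costs such that $C^*_\bullet(0,\infty)=0$, but $C^*_\bullet(\epsilon,R)>0$ for all $0\le\epsilon<\log\lceil L/R\rceil$.

For stationary memoryless sources, Hoeffding's inequality gives $\underline H^*=\overline H(\mathbf X|\mathbf Y)=H(X|Y)$, so $\Lambda\le0$. The case $k=1$ therefore yields the next corollary.

**Corollary 1.** If $R\ge|\Lambda|^+$, then $C^*_\bullet(\epsilon,R)=C^*_\bullet(\epsilon,\infty)$. For stationary memoryless sources this holds at $R=0$, for arbitrary bounded costs.

### 3.3 Minimum Costs for Mixed Sources

Let $\Theta$ take $m<\infty$ values, each with positive probability, and let
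$$P_{X^nY^n}(x^n,y^n)=\sum_\theta P_\Theta(\theta)\prod_{i=1}^nP_{XY|\Theta}(x_i,y_i|\theta),\qquad c_n(x^n,\hat x^n)=\frac1n\sum_{i=1}^nc(x_i,\hat x_i). \tag{7}$$
Different components may have equal marginals. We therefore introduce the two functions of $\Theta$
$$A=P_{X|\Theta}(\cdot|\Theta),\qquad B=P_{Y|\Theta}(\cdot|\Theta).$$
These are the parts of $\Theta$ that can be learned from $X^n$ and from $Y^n$, respectively.

Consider distributions $P_{\Theta XY}P_{T|A}P_{\hat X|XAT}$, where $T$ takes at most $m+2$ values. Write
$$H_\theta=H(X|Y,\Theta=\theta),\qquad I_{\theta t}=I(X;\hat X|\Theta=\theta,T=t).$$
Let $\mathcal P(\epsilon,R)$ be the set of those distributions that satisfy

- (i) $I(B;T)\le\epsilon$;
- (ii) $I(\Theta,Y;\hat X|T)=0$;
- (iii) $I_{\theta t}\le R+H_{\theta'}$ whenever $P_{\Theta T}(\theta,t)P_{\Theta T}(\theta',t)>0$.

**Theorem 5.** For the sources and costs in (7) and any $\epsilon,R\ge0$,
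$$C^*_{\rm a}(\epsilon,R)=\min_{\mathcal P(\epsilon,R)}\mathrm E[c(X,\hat X)],$$
$$C^*_{\rm w}(\epsilon,R)=\min_{\mathcal P(\epsilon,R)}\ \max_{(\theta,t):P(\theta,t)>0}\mathrm E[c(X,\hat X)|\Theta=\theta,T=t].$$

Violating (iii) is an open condition, so the nonempty set $\mathcal P(\epsilon,R)$ is compact. Both objectives are lower semicontinuous, and hence the minima exist.

**Example 1.** A drive is blank ($\Theta=0$, $X_i=0$) with probability $\alpha\in(0,1/2)$. Otherwise it holds uniform bits ($\Theta=1$). The secret is whether it has been used, so $Y_i=\Theta$. The cost is the normalized Hamming distance.

Under the weak criterion, leaving the drive untouched is admissible and costs nothing. Under the strong criterion with $\epsilon=0$, condition (i) makes $T$ independent of $\Theta$, and we may fix its best value. Since $H_0=0$, Theorem 5 gives
$$C^*_{\rm a}(0,R)=\min_{\hat X:\,I(X;\hat X)\le R}\big(\alpha\Pr\{\hat X=1\}+(1-\alpha)\Pr\{\hat X\ne X\}\big),$$
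where $X$ is now a uniform bit. The value at $R=0$ is $(1-\alpha)/2$. The objective is at least $\alpha/2+(1-2\alpha)\Pr\{\hat X\ne X\}$, so the smallest cost $\alpha/2$ is reached if and only if $R\ge\log2$. Thus a full random bit per symbol can be necessary even for a stationary source with an additive cost.

## 4 Proofs of Theorems

### 4.1 Fundamental Lemmas for Reducing the Randomness

We use four elementary inequalities. For finite-valued RVs $Y,V$ and any distribution $Q$,
$$I(Y;V)\le\mathrm E\log\frac{P(V|Y)}{Q(V)}, \tag{8}$$
$$\mathrm E\left|\log\frac{P(V|Y)}{P(V)}\right|^+\le I(Y;V)+\frac1e. \tag{9}$$
Inequality (9) follows from $a\log(b/a)\le b/e$. A nonnegative integer-valued RV $T$ with mean at most $\mu$ satisfies
$$H(T)\le(1+\mu)\log(1+\mu)-\mu\log\mu\le1+\log(1+\mu). \tag{10}$$
Finally, since $|\log s|^+\le s$, any RV $G\ge0$ with $\mathrm E G\le1$ satisfies
$$\mathrm E|\log G-a|^+\le e^{-a}. \tag{11}$$

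The first lemma constructs a random encoder. Its leakage is evaluated for each fixed realization and then averaged.

**Lemma 1.** Let $Y-X-V$ be finite-valued, $w(v)=\max_xP(v|x)$, $M\ge1$, and $0<\eta\le1$. There is a random map $F$, independent of $(X,Y,U_M)$, such that $F(x,u)\sim P_{V|X}(\cdot|x)$ for every $(x,u)$ and
$$I(Y;F(X,U_M)\,|\,F)\le I(Y;V)+\eta+\mathrm E\log\left(1+\frac{w(V)P(X|Y)}{\eta^2M\,P(V|Y)}\right). \tag{12}$$

*Proof.* Put $\bar w=\sum_vw(v)\ge1$ and $p=\eta/\bar w$. Draw proposals $W_1,W_2,\dots$ independently from $w/\bar w$. Each $z=(x,u)$ accepts the $i$th proposal with probability
$$\eta P(W_i|x)/w(W_i)\le\eta,$$
using an independent coin for each $(z,i)$. We call the proposals and coins together the *table*. Let $K(z)$ be the first index accepted by $z$, and let $F(z)=W_{K(z)}$. Then
$$\Pr\{K(z)=i,F(z)=v\}=p(1-p)^{i-1}P(v|x), \tag{13}$$
which gives the required distribution of $F(z)$.

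Let $Z=(X,U_M)$. For a fixed table, define
$$\mu(i|y)=\sum_zP(z|y)\mathbf 1\{K(z)=i\},\qquad \nu(i)=(1-p)^{i-1}\frac{\eta P_V(W_i)}{w(W_i)}.$$
The sum $\bar\nu=\sum_i\nu(i)$ has mean one, so $\mathrm E\log\bar\nu\le0$. For a fixed table, $F(Z)$ is a function of $K(Z)$. Applying (8) with $Q=\nu/\bar\nu$ and averaging over tables gives
$$I(Y;F(Z)|F)\le\mathrm E\log\frac{\mu(K(Z)|Y)}{\nu(K(Z))}. \tag{14}$$

Condition on $Y=y$, $Z=z=(x,u)$, $K(z)=i$, and $W_i=v$. The rounds remain independent. Let $z'=(x',u')\ne z$. In any round before $i$,
$$\Pr\{z'\text{ accepts}\mid z\text{ rejects}\}\ge\Pr\{z'\text{ accepts},\ z\text{ rejects}\}\ge(1-\eta)p.$$
With $\rho=1-(1-\eta)p$, the conditional probability of $K(z')=i$ is therefore at most $\rho^{i-1}\eta P(v|x')/w(v)$. Summing over $z'$ and using the Markov chain, we see that the conditional mean of $\mu(i|y)$ is at most
$$\frac{P(x|y)}M+\rho^{i-1}\frac{\eta P(v|y)}{w(v)}.$$
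By Jensen's inequality and (13), the right-hand side of (14) is at most
$$I(Y;V)+\mathrm E\log\frac{\rho^{K-1}}{(1-p)^{K-1}}+\mathrm E\log\left(1+\rho^{1-K}\frac{w(V)P(X|Y)}{\eta MP(V|Y)}\right),$$
where $K$ is geometric with parameter $p$ and independent of $(Y,X,V)$.

If $p<1$, the second term equals $\frac{1-p}p\log(1+\frac{\eta p}{1-p})\le\eta$, and $\mathrm E\rho^{1-K}=\rho/\eta\le1/\eta$. If $p=1$, then $K=1$ and both bounds are trivial. Jensen's inequality with respect to $K$ now gives (12). ∎

The second lemma selects one encoder that controls both the cost and the leakage.

**Lemma 2.** Let $(X,Y)$ be finite-valued, and let $F$ be a random map of $(x,u)$ into a finite set, independent of $(X,Y,U_M)$. For a cost $0\le d\le d_{\max}$, put
$$\bar I=I(Y;F(X,U_M)|F),\qquad\bar d=\mathrm E[d(X,F(X,U_M))].$$

(a) Some fixed map of $(X,U_M)$ has average cost at most $\bar d$ and leakage at most $\bar I+\log2+2/e$.

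(b) For every $N\ge1$, some fixed map of $(X,U_{MN})$ has average cost at most $\bar d+d_{\max}/N$ and leakage at most $\bar I$.

*Proof.* The point $(\bar I,\bar d)$ lies in the polygon spanned by the leakage–cost pairs of the finitely many maps. Decrease its second coordinate until it reaches the boundary. We obtain maps $f_0,f_1$ and weights $1-\beta,\beta$ whose weighted leakage and cost are at most $\bar I$ and $\bar d$.

For (b), round $\beta$ to a multiple of $1/N$ in favor of the map with the smaller leakage. Use an independent uniform RV on $\mathcal U_N$ to choose between the two maps. The claim follows from the convexity of mutual information in the channel.

For (a), let $Z=(X,U_M)$, and let $P_j$ be the joint distribution of $(Y,f_j(Z))$. Put
$$\ell_j(z)=\mathrm E\left[\left|\log\frac{P_j(f_j(z)|Y)}{P_j(f_j(z))}\right|^+\,\middle|\,Z=z\right].$$
Since $P_j(f_j(z))\ge P_Z(z)$, we have $0\le P_Z(z)\ell_j(z)\le1/e$.

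Let a vector $s=(s_z)$ with entries in $[0,1]$ specify the probability of using $f_1$ at $z$. Minimize
$$\mathrm E[(1-s_Z)\ell_0(Z)+s_Z\ell_1(Z)]$$
subject to the average cost being at most $\bar d$. The constant vector $\beta$ is feasible, so the minimum is at most $\bar I+1/e$ by (9). The feasible set is a cube intersected with a half-space. Hence an optimal vertex has at most one fractional coordinate.

Round that coordinate to the cheaper choice. The resulting $\{0,1\}$-valued vector $s$ is feasible, and $\mathrm E[\ell_{s_Z}(Z)]\le\bar I+2/e$. Moreover,
$$\Pr\{s_Z=j,f_j(Z)=v\mid Y=y\}\le P_j(v|y).$$
Thus (8), with $Q(j,v)=P_j(v)/2$, gives $I(Y;s_Z,f_{s_Z}(Z))\le\log2+\mathrm E[\ell_{s_Z}(Z)]$. ∎

The third lemma shows that the loss vanishes when the rate is at least $\overline\Delta$.

**Lemma 3.** Let $Y_n-X_n-V_n$ be as in Definition 3, and suppose that $R\ge0$ and $\overline\Delta(\mathbf V)\le R$. Let $g_n$ map the range of $V_n$ into $\hat{\mathcal X}^n$, and let $d_n\ge0$ be uniformly bounded costs. There are $M_n$ satisfying (1) and maps $f_n$ such that $\tilde X^n=f_n(X_n,U_{M_n})$ satisfies
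$$I(Y_n;\tilde X^n)\le I(Y_n;V_n)+o(1),\qquad\mathrm E[d_n(X_n,\tilde X^n)]\le\mathrm E[d_n(X_n,g_n(V_n))]+o(1).$$

*Proof.* We suppress the index $n$. For $P(x,v)>0$, define the nondecreasing function of $s>0$
$$\psi(s|x,v)=\mathrm E\left[\left|\log\frac{sP(x|Y)}{P(v|Y)}\right|^+\,\middle|\,X=x\right].$$
The conditional expectation in Definition 3 equals $\psi(e^{-nr}P(V|X)\,|\,X',V)$. By a diagonal argument, there are $r=r_n\downarrow R$ and positive $\xi=\xi_n\to0$ such that, for large $n$,
$$\Pr\{\psi(e^{-nr}P(V|X)\,|\,X',V)>\xi\}\le\xi^2. \tag{15}$$
We may assume $\xi\le1/4$.

Let $\tau(v)$ be the largest number with $\Pr\{P(v|X)\ge\tau(v)\mid V=v\}\ge\xi$. Then $\Pr\{P(V|X)>\tau(V)\}\le\xi$. Since $X$ and $X'$ are conditionally independent given $V$, monotonicity and (15) give
$$\xi\Pr\{\psi(e^{-nr}\tau(V)|X',V)>\xi\}\le\xi^2.$$
The pairs $(X',V)$ and $(X,V)$ have the same distribution. Hence the event
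$$\mathcal G=\{P(V|X)\le\tau(V),\ \ \psi(e^{-nr}\tau(V)|X,V)\le\xi\}$$
has probability at least $1-2\xi$.

Let $\tilde V=V$ on $\mathcal G$, and let $\tilde V$ be a new symbol $*$ otherwise. Since $\mathcal G$ depends only on $(X,V)$, we have $Y-X-\tilde V$. Also,
$$I(Y;\tilde V)\le I(Y;V,\mathbf 1_{\mathcal G})\le I(Y;V)+h(2\xi).$$

Apply Lemma 1 to $\tilde V$ with $\eta=1/n$ and $M=\lceil n^3e^{nr}\rceil$. Then $1/(\eta^2M)\le e^{-nr}/n$, and $w(v)\le\tau(v)$ for $v\ne*$. The event $\tilde V=*$ contributes at most
$$\frac1n\mathrm E\frac{\mathbf 1\{\tilde V=*\}}{P_{\tilde V|Y}(*|Y)}\le\frac1n$$
to the last term of (12). On $\mathcal G$, we use $\log(1+s_1s_2)\le|\log s_1|^++s_2$ with
$$s_1=\frac{e^{-nr}\tau(V)P(X|Y)}{P_{V|Y}(V|Y)},\qquad s_2=\frac{P_{V|Y}(V|Y)}{nP_{\tilde V|Y}(V|Y)}.$$
The definition of $\mathcal G$ and the Markov chain give $\mathrm E[\mathbf 1_{\mathcal G}|\log s_1|^+]\le\xi$. Direct summation gives $\mathrm E[\mathbf 1_{\mathcal G}s_2]\le1/n$. Therefore
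$$I(Y;F(X,U_M)|F)\le I(Y;V)+h(2\xi)+\xi+3/n.$$

Define $g(*)$ arbitrarily. The pair $(X,F(X,U_M))$ is distributed as $(X,\tilde V)$, so the average cost of $g\circ F$ is at most $\mathrm E[d(X,g(V))]+O(\xi)$. Lemma 2(b), applied to $g\circ F$ with $N=n$, completes the proof with $M_n=nM$. ∎

### 4.2 Direct Part

The two cost criteria can be handled together. Fix a test sequence $\hat{\mathbf X}$. For the average cost, put $d_n=c_n$. For the worst-case cost, choose $\Gamma_n\to c_{\rm w}(\hat{\mathbf X})$ with $\Pr\{c_n(X^n,\hat X^n)>\Gamma_n\}\to0$, and put $d_n=\mathbf 1\{c_n>\Gamma_n\}$. In both cases,
$$\mathrm E[d_n(X^n,\tilde X^n)]\le\mathrm E[d_n(X^n,\hat X^n)]+o(1)\quad\Longrightarrow\quad c_\bullet(\tilde{\mathbf X})\le c_\bullet(\hat{\mathbf X}). \tag{16}$$
We write $\iota_n=\log\frac{P(\hat X^n|X^n)}{P(\hat X^n)}$.

**Proof of Theorem 1(a).** Let $b=\log(M+1)$, $T=\lfloor|\iota_n|^+/b\rfloor$, and $V=(\hat X^n,T)$. Then $Y^n-X^n-V$ and $P(V|X^n)=P(\hat X^n|X^n)$. By (9), $\mathrm ET\le(I(X^n;\hat X^n)+1/e)/b$. Hence (10) gives
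$$I(Y^n;V)-I(Y^n;\hat X^n)\le H(T)\le\log\left(1+\frac{I(X^n;\hat X^n)}b\right)+1+\log\left(1+\frac1{e\log2}\right).$$

We have $w(V)\le(M+1)^{T+1}P(\hat X^n)$. On $\{T\ge1\}$, this is at most $(M+1)P(V|X^n)$. Using (4) on this event, we obtain
$$\mathrm E\frac{w(V)P(X^n|Y^n)}{MP(V|Y^n)}\le\frac{M+1}M\left(1+\mathrm E\frac{\mathbf 1\{T=0\}P(\hat X^n)}{P(V|Y^n)}\right)\le4.$$
Lemma 1 with $\eta=1$ and Jensen's inequality give a random map with leakage at most $I(Y^n;V)+1+\log5$. Discard $T$ from its output and apply Lemma 2(a). The cost does not increase, and the constants add up to
$$2+\log\left(1+\frac1{e\log2}\right)+\log10+\frac2e<6.\qquad∎$$

**Direct part of Theorem 2.** Let $\hat{\mathbf X}$ satisfy (2). Apply Theorem 1(a) with $M=1$ and the cost $d_n$. The additional leakage is $O(\log n)$, so (2) is preserved, and (16) applies. ∎

**Direct part of Theorem 3.** Let $\hat{\mathbf X}\in\mathcal S(\epsilon)$ satisfy $\overline\Delta(\hat{\mathbf X})\le R$. Lemma 3 with $V_n=\hat X^n$, together with (16), gives $C^*_\bullet(\epsilon,R)\le c_\bullet(\hat{\mathbf X})$. ∎

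**Proof of Theorem 4(a).** Fix $\hat{\mathbf X}\in\mathcal S(\epsilon)$. Since $\iota_n\le-\log P(\hat X^n)$, we have $\operatorname{p-limsup}\iota_n/n\le\log|\hat{\mathcal X}|$. By (4),
$$\iota_n\le\lambda_n+\log\frac{P(\hat X^n|Y^n)}{P(\hat X^n)}.$$
The positive part of the last term has bounded mean by (3) and (9). Consequently,
$$\operatorname{p-limsup}\iota_n/n\le\underline H^*+\Lambda\le\underline H^*+kR. \tag{17}$$

Let $T$ be the least $j\in\{1,\dots,k\}$ with $\iota_n\le n(\underline H^*+jR)$, and let $T=k$ if there is none. For $V_n=(\hat X^n,T)$, we have $Y^n-X^n-V_n$ and
$$I(Y^n;V_n)\le I(Y^n;\hat X^n)+\log k.$$
By Lemma 3 and (16), it suffices to show $\overline\Delta(\mathbf V)\le R$.

Fix $\gamma>0$. The event $\mathcal E_n=\{\iota_n\le n(\underline H^*+TR+\gamma)\}$ depends only on $(X^n,V_n)$, and its probability tends to one by (17). Let $\iota_n'$ and $\lambda_n'$ be the values of $\iota_n$ and $\lambda_n$ for the conditional copy.

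On $\mathcal E_n\cap\{T\ge2\}$, we have $\iota_n'>n(\underline H^*+(T-1)R)$. Thus (5) gives
$$\delta_n\le\iota_n-\iota_n'\le n(R+\gamma).$$

For the remaining case, put $G=\mathbf 1\{T=1\}P(\hat X^n)/P(V_n|Y'^n)$, so that $\mathrm EG\le1$. On $\mathcal E_n\cap\{T=1\}$, we have $\delta_n=\iota_n-\lambda_n'+\log G$, and hence
$$\delta_n-n(R+3\gamma)\le\big(n(\underline H^*-\gamma)-\lambda_n'\big)+\big(\log G-n\gamma\big).$$
The positive parts of these two terms have vanishing means, by the definition of $\underline H^*$ and by (11).

Therefore $\mathrm E[\mathbf 1_{\mathcal E_n}|\delta_n-n(R+3\gamma)|^+]\to0$. Markov's inequality gives $\overline\Delta(\mathbf V)\le R+3\gamma$, and $\gamma$ is arbitrary. ∎

**Direct part of Theorem 5.** Fix a distribution in $\mathcal P(\epsilon,R)$. Suppose first that the encoder also observes $A$. Draw $T$ once from $P_{T|A}$, and draw the $\hat X_i$ independently from $P_{\hat X|XAT}(\cdot|X_i,A,T)$. The average cost is the first objective in Theorem 5. By the law of large numbers, the worst-case cost is the second.

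Consider the chain $Y^n-(A,X^n)-V_n$, where $V_n=(T,\hat X^n)$. By (ii), given $(\Theta,T,Y^n)$, the $\hat X_i$ are i.i.d. with distribution $P_{\hat X|T}$. Since $Y^n-B-T$, condition (i) gives
$$I(Y^n;V_n)=I(Y^n;T)\le I(B;T)\le\epsilon.$$

Extend the conditional copy to $(\Theta',X'^n,Y'^n)$. Then
$$\delta_n=\log\frac{P(T|A)}{P(T)}+\sum_{i=1}^n\log\frac{P(\hat X_i|X_i,A,T)}{P(\hat X_i|T)}+\sum_{i=1}^n\log P(X_i'|Y_i',\Theta')+\log G_1+\log G_2,$$
where
$$G_1=\frac{P(V_n)}{P(V_n|Y'^n)},\qquad G_2=\frac{P(A',X'^n|Y'^n)}{P(X'^n|Y'^n,\Theta')}.$$
Direct summation shows that $\mathrm EG_1\le1$ and $\mathrm EG_2\le1$. The first term of $\delta_n$ is bounded. Given $(\Theta,T)$, the first sum has bounded i.i.d. terms with mean $I_{\Theta T}$. Given $\Theta'$, the second sum has bounded i.i.d. terms with mean $-H_{\Theta'}$.

Both $(\Theta,T)$ and $(\Theta',T)$ lie in the support of $P_{\Theta T}$. Thus $I_{\Theta T}-H_{\Theta'}\le R$ by (iii). Hoeffding's inequality and (11), applied term by term, give $\mathrm E|\delta_n-n(R+5\gamma)|^+\to0$ for every $\gamma>0$. Hence $\overline\Delta(\mathbf V)\le R$, and Lemma 3 gives encoders with the input $(A,X^n)$ that meet the required bounds.

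Finally, replace $A$ by its possible value nearest to the type of $X^n$. This changes the output with an exponentially small probability $p_n$. By Fano's inequality, the leakage increases by at most $h(p_n)+np_n\log|\hat{\mathcal X}|\to0$. The mean of $d_n$ changes by $o(1)$, and (16) completes the proof. ∎

### 4.3 Converse Part

**Converse parts of Theorems 2 and 3.** The outputs of any sequence of encoders form a test sequence. This proves the converse of Theorem 2.

These outputs also satisfy $P(\hat X^n|X^n)\ge1/M_n$ almost surely, so (1) implies $\overline H(\hat{\mathbf X}|\mathbf X)\le R$, as in [1]. Thus $C^*_\bullet(\epsilon,R)$ is at least the first infimum in Theorem 3. By (6), the first infimum is at least the second. ∎

**Proofs of Theorems 1(b) and 4(b).** Let the integers $q\ge2$ and $k\ge1$ satisfy $2q^{k-1}\le e^{nL}$ and $k\le|\mathcal Y|^n$. Consider the complete $q$-ary tree with depths $0,\dots,k-1$. Embed its nodes in $\mathcal X^n$, its leaves in $\hat{\mathcal X}^n$, and its depths in $\mathcal Y^n$.

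Let the secret be a uniform depth $D$, and let $X^n$ be a uniform node at depth $D$. The cost is zero if the output is a leaf of the subtree rooted at $X^n$, and one otherwise. A uniform leaf of this subtree has zero cost and is independent of $D$.

Consider an encoder using $U_M$, with output $\hat X^n$ and average cost $p$. Let $\mathcal O_j$ be the set of outputs that it can produce from nodes of depth at most $j$. Then $|\mathcal O_j|\le2Mq^j$. Put
$$\hat D=\min\{j:\hat X^n\in\mathcal O_j\}\le D.$$
Suppose that $D=j$, that the cost is zero, and that $\hat D\le j-i$. Then $X^n$ is the depth-$j$ ancestor of a leaf in $\mathcal O_{j-i}$. At most $2Mq^{j-i}$ of the $q^j$ nodes at depth $j$ have this property. Therefore
$$\Pr\{D-\hat D\ge i\}\le p+2Mq^{-i}\qquad(i\ge1). \tag{18}$$

For Theorem 1(b), take $q=2M+1$ and the largest $k$ with $2q^{k-1}\le e^{nL}$. Then $k\le1+nL\le|\mathcal Y|^n$. Maximality gives $e^{nL}<2q^k\le(M+1)^{4k}$, so
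$$1+\frac{nL}{\log(M+1)}\le5k.$$
If $p=0$, summing (18) gives $\mathrm E[D-\hat D]\le1$. By (10), $H(D|\hat X^n)\le H(D-\hat D)\le\log4$. The leakage is thus at least $\log(k/4)$, and the claim follows from $\log20<3$.

For Theorem 4(b), take $k=\lceil L/R\rceil\ge2$ and, for all large $n$,
$$q_n=\big\lfloor(e^{nL}/2)^{1/(k-1)}\big\rfloor.$$
Since $L/(k-1)>R$, condition (1) implies $M_n/q_n\to0$. Let $e_n=\Pr\{\hat D\ne D\}$. Fano's inequality gives
$$\log k-I(Y^n;\hat X^n)\le h(e_n)+e_n\log k.$$
If (3) holds with $\epsilon<\log k$, then $\liminf e_n\ge p_0$ for some $p_0>0$ depending only on $\epsilon$ and $k$. By (18) with $i=1$, the probability of cost one has limit inferior at least $p_0$. Hence $C^*_{\rm a}(\epsilon,R)\ge p_0$ and $C^*_{\rm w}(\epsilon,R)=1$. ∎

**Converse part of Theorem 5.** Consider encoders satisfying (1) and (3), and let $\Gamma=c_\bullet(\hat{\mathbf X})$. We have
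$$I(Y^n;\hat X^n|\Theta)\le I(\Theta,Y^n;\hat X^n)\le I(Y^n;\hat X^n)+\log m=O(1). \tag{19}$$

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of all other RVs. Let $\Pi_n$ be the conditional distribution of $(\Theta,X_J,Y_J,\hat X_J)$ given $\hat X^n$. It is a random element of a fixed compact simplex. Along a subsequence, it therefore converges in distribution to some $\Pi$.

We claim that almost every value $\pi$ of $\Pi$ has the following properties, where $a$ denotes the value of $A$ at $\theta$.

- (P1) $\pi(\theta,x,y,\hat x)=\pi(a,x,\hat x)P_{\Theta|A}(\theta|a)P_{Y|X\Theta}(y|x,\theta)$.
- (P2) $\pi(\theta,x)=\pi(\theta)P_{X|\Theta}(x|\theta)$.
- (P3) $\pi(\theta,y,\hat x)=\pi(\theta)P_{Y|\Theta}(y|\theta)\pi(\hat x)$.
- (P4) $I_\pi(X;\hat X|\Theta=\theta)\le R+H_{\theta'}$ whenever $\pi(\theta)\pi(\theta')>0$.
- (P5) Under the worst-case criterion, $\sum_{x,\hat x}\pi(\theta,x,\hat x)(c(x,\hat x)-\Gamma)\le0$ for every $\theta$.

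*Properties (P1), (P2), and (P5).* Given $A$, the RV $\Theta$ is independent of $(X^n,U_{M_n},J)$. Given all these RVs, $Y_J$ has distribution $P_{Y|X\Theta}(\cdot|X_J,\Theta)$. Thus the closed condition (P1) holds for every $\Pi_n$.

The difference between the two sides of (P2) at $\Pi_n$ is the conditional expectation, given $\hat X^n$, of
$$\mathbf 1\{\Theta=\theta\}\Big(\frac1n\sum_{i=1}^n\mathbf 1\{X_i=x\}-P(x|\theta)\Big).$$
Its mean absolute value tends to zero by the law of large numbers. Similarly, the positive part of the sum in (P5) at $\Pi_n$ has mean at most $\mathrm E|c_n(X^n,\hat X^n)-\Gamma|^+\to0$. These are means of bounded continuous functions of $\Pi_n$, so (P2) and (P5) follow.

*Property (P3).* Condition on $(\Theta,\hat X^n)=(\theta,\hat x^n)$, and let $\pi$ be the corresponding value of $\Pi_n$. Both $\pi_{\hat X|\theta}$ and $\pi_{\hat X}$ equal the type of $\hat x^n$. For $S=X$ or $S=Y$, the relative entropy satisfies
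$$D(P_{S^n|\theta,\hat x^n}\|P_{S|\theta}^n)\ge\sum_{i=1}^nD(P_{S_i|\theta,\hat x^n}\|P_{S|\theta})\ge nD(\pi_{S\hat X|\theta}\|P_{S|\theta}\times\pi_{\hat X}). \tag{20}$$
The first inequality holds because the reference distribution is a product. The second is data processing under $(S_J,J)\mapsto(S_J,\hat x_J)$.

For $S=Y$, the mean of the left-hand side is $I(Y^n;\hat X^n|\Theta)=O(1)$. By Pinsker's inequality, the mean absolute difference between the two sides of (P3) at $\Pi_n$ tends to zero. This proves (P3).

*Property (P4).* Bayes' rule gives
$$\frac{P(x^n|\theta,\hat x^n)}{P(x^n|\theta)}\le\frac1{P(\hat x^n|\theta)}\le\frac1{P(\hat x^n)\pi(\theta)}.$$
Hence (20) with $S=X$ implies, whenever $\Pi_n(\theta)>0$,
$$nI_{\Pi_n}(X;\hat X|\Theta=\theta)\le-\log P(\hat X^n)-\log\Pi_n(\theta). \tag{21}$$
Since $P(\hat X^n|Y^n,\Theta)\ge P(X^n|Y^n,\Theta)/M_n$, we also have
$$-\log P(\hat X^n)\le\log M_n-\log P(X^n|Y^n,\Theta)+\log\frac{P(\hat X^n|Y^n,\Theta)}{P(\hat X^n)}.$$
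The positive part of the last term has bounded mean by (9) and (19). By (1) and the law of large numbers, for every $\gamma>0$,
$$\Pr\{-\tfrac1n\log P(\hat X^n)>R+H_\Theta+\gamma\}\to0.$$
Conditioning on $\hat X^n$ shows that this probability is at least
$$\gamma\Pr\{\Pi_n(\theta')>\gamma,\ -\tfrac1n\log P(\hat X^n)>R+H_{\theta'}+\gamma\}.$$
Together with (21), this shows that $\Pi_n$ belongs to the relatively open set
$$\{\pi:\ \pi(\theta)>\gamma,\ \pi(\theta')>\gamma,\ I_\pi(X;\hat X|\Theta=\theta)>R+H_{\theta'}+2\gamma\}$$
with vanishing probability. By the portmanteau theorem, $\Pi$ belongs to this set with probability zero. Taking the union over $\theta,\theta'$ and rational $\gamma>0$ proves (P4).

*Construction of $T$.* The type of $Y^n$ determines $B$ with vanishing error probability, so $H(B|Y^n)\to0$. Moreover, $I(B;\hat X^n)\le I(Y^n;\hat X^n)+H(B|Y^n)$. Passing to the limit gives
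$$\mathrm E[\Pi(\theta)]=P_\Theta(\theta),\qquad\mathrm E[H_\Pi(B)]\ge H(B)-\epsilon. \tag{22}$$
Under the average criterion, we also have $\mathrm E[\mathrm E_\Pi c(X,\hat X)]\le\Gamma$.

These relations involve $m+1$ bounded functions of $\Pi$: the $m-1$ free probabilities $\Pi(\theta)$, one entropy, and one cost. The mean of a bounded finite-dimensional random vector lies in the convex hull of any set that contains the vector almost surely. By Carathéodory's theorem, the same means are attained by at most $m+2$ distributions $\pi_t$ satisfying (P1)–(P5), with weights $P_T(t)$.

Consider the joint distribution $P_T(t)\pi_t(\theta,x,y,\hat x)$. By (P1), (P2), and (22), it has the form $P_{\Theta XY}P_{T|A}P_{\hat X|XAT}$, with
$$P_{T|A}(t|a)=\frac{P_T(t)\pi_t(a)}{P_A(a)},\qquad P_{\hat X|XAT}(\hat x|x,a,t)=\pi_t(\hat x|a,x).$$
Conditions (i), (ii), and (iii) follow from (22), (P3), and (P4), respectively. The relevant objective is at most $\Gamma$, by the preserved mean cost for the average criterion and by (P5) for the worst-case criterion. ∎

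## 5 Conclusion

For finite alphabets and bounded costs, the random number in the erasure model is unnecessary under the weak criterion, but it can be essential under the strong criterion. In the latter case, we characterized the minimum costs of general sources at every rate. We also showed that the worst-case additional leakage at rate $R>0$ is exactly $\log\lceil L/R\rceil$. The examples attaining this value use nonstationary sources and nonadditive costs. The general formulas are multi-letter, as in [1], and they reduce to single-letter formulas for finite mixtures of stationary memoryless sources with additive costs.
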